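# The asymptotic value of the Lovász–Schrijver relaxations on a random graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feige and Krauthgamer showed that on the random graph $G_{n,1/2}$, the $r$th semidefinite Lovász–Schrijver relaxation of maximum independent set has value roughly $\sqrt{n/2^r}$ for $r=o(\log n)$. Their upper and lower bounds differ by a factor of more than 4. We close this gap for $r\ge2$. There is an absolute constant $\kappa$, with $4/3<\kappa\le\sqrt2$, such that the value is almost surely $(\kappa+o(1))\sqrt{n/2^r}$ whenever $r\ge2$ and $n/(2^r\log^2n)\to\infty$. The formula fails when $n/2^r\le\log_2^2n$. We also obtain the order of magnitude of the value for every $r\ge1$, and show that a tight relaxation almost surely requires at least $\log_2n-2\log_2\log_2n-O(1)$ rounds.

## 1 Introduction

A set of vertices in a graph $G(V,E)$ is *independent* if it spans no edge, and $\alpha(G)$ denotes the largest size of such a set. Computing $\alpha(G)$ is NP-hard, and convex relaxations are the main source of efficiently computable upper bounds on it. We study these bounds on the random graph $G_{n,1/2}$. Its independence number is $(2+o(1))\log n$ *almost surely*, that is, with probability $1-o(1)$. All logarithms are to base 2.

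**The theta function.** The best known semidefinite bound on $\alpha(G)$ is the function $\vartheta(G)$ of Lovász [Lov79]. Juhász [Juh82] proved that $\vartheta(G_{n,1/2})=\Theta(\sqrt n)$ almost surely. The leading constant was found only recently, by Potechin and Xu [PX26], who showed that $\vartheta(G_{n,1/2})=(1+o(1))\sqrt n$.

**The Lovász–Schrijver relaxations.** Lovász and Schrijver [LS91] defined a decreasing sequence of relaxations $N_+^r(G)$, the first of which is at least as strong as $\vartheta$. Let $\mathrm{val}_r(G)$ be the maximum of $\mathbf 1^Tx$ over $N_+^r(G)$. Feige and Krauthgamer [FK03] proved that for fixed $\delta>0$ and $1\le r=o(\log n)$, almost surely
$$\sqrt{n/(2+\delta)^{r+1}}\le \mathrm{val}_r(G_{n,1/2})\le4\sqrt{n/(2-\delta)^{r+1}}.$$
Their proof allows $r\le\epsilon'\log n$ for a small $\epsilon'$ depending on $\delta$. They deduced that the *$N_+$-rank*, the least $r$ for which $N_+^r(G)$ is the convex hull of the independent sets, is almost surely $\Theta(\log n)$.

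**Stronger relaxations.** Motivated by the hidden clique problem [AKS98], later work turned to the stronger sum-of-squares hierarchy. Barak et al. [BHK+19] proved a lower bound of $n^{1/2-O(\sqrt{d/\log n})}$ on its value in degree $d$. For degree four, Xu et al. [XFQT26] obtained $c\sqrt n$ for some constant $c>0$. Neither these results nor [PX26] determine the asymptotics of $\mathrm{val}_r$.

**Our results.** We show that from the second round on, a single constant governs the value.

**Theorem 1.1.** *There is an absolute constant $\kappa$, with $4/3<\kappa\le\sqrt2$, such that the following holds. For every $\epsilon>0$ there is a $C$ such that, almost surely,*
$$(\kappa-\epsilon)\sqrt{n/2^r}\le \mathrm{val}_r(G_{n,1/2})\le(\kappa+\epsilon)\sqrt{n/2^r}$$
*simultaneously for all $2\le r\le\log n-2\log\log n-C$.*

The upper end of the range is optimal up to the additive constant. Indeed, $\mathrm{val}_r\ge\alpha$, so for $\epsilon\le1/2$ the upper bound fails once $r\ge\log n-2\log\log n$. The constant $\kappa$ is twice the value of the infinite-dimensional convex program (5). We do not have a closed form for it.

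**Theorem 1.2.** *Almost surely, $\mathrm{val}_r(G_{n,1/2})=\Theta(\sqrt{n/2^r}+\log n)$ for all $r\ge1$, with absolute implied constants, and the $N_+$-rank of $G_{n,1/2}$ is at least $\log n-2\log\log n-O(1)$.*

**Techniques.** The recursion of [FK03] conditions on one vertex at a time. We show that it loses only a factor $1+o(1)$ as long as at least three rounds remain. The problem thus reduces to two rounds, provided that the failure probability there is exponentially small.

The rows of a two-round solution are nonuniform one-round solutions that depend on the graph. We therefore need to control $N_+(G)$ in exponentially many directions at once. We apply convex duality in a limit space of matrices, and then round the resulting approximate solutions to exact ones.

The limit space is built from graph matrices [AMP16]. The semicircular behavior of such matrices, and the relation between concatenation and Chebyshev polynomials, are central to [PX26]. Gaussian limits for graph-indexed sums appear in [Jan94, JP24]. We prove the versions that we need. The rounding uses concentration of measure and Grothendieck's factorization in place of sharp norm bounds. The factorization was applied to random graphs in [LLV17].

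**Organization.** Section 2 defines the relaxations and collects their basic properties. Section 3 reduces both theorems to the case of two rounds, which is treated in Section 4. Appendix A constructs the limit space.

**Preliminaries.** Let $V=\{1,\dots,n\}$. For $S\subseteq V$, let $G_S$ be the graph induced on the vertices outside $S$ that have no neighbor in $S$, and write $G_i=G_{\{i\}}$. The matrix $A$ is $-1$ on edges, $1$ on non-edges and $0$ on the diagonal.

We write $J$ for the all-ones matrix, $D_u$ for the diagonal matrix with diagonal $u$, and $X[U]$ for a principal submatrix, padded with zeros when needed. The positive and negative spectral parts of a symmetric matrix $X$ are $X_+$ and $X_-$, so $X=X_+-X_-$. Both are 1-Lipschitz functions of $X$ in the Frobenius norm. In contrast, $x^+=\max(x,0)$ is always applied entrywise.

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-cn}$ for large $n$, where $c>0$ may depend on the fixed parameters. We use four standard facts.

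- **(F1)** An $L$-Lipschitz function of independent uniform variables in $[0,1]$ deviates from its mean by more than $t$ with probability at most $Ce^{-t^2/(CL^2)}$, for an absolute $C$. The same holds for a convex $L$-Lipschitz function of independent random signs [Led01].
- **(F2)** For $G_{n,1/2}$ we have $\mathbb E\|A\|_{op}=(2+o(1))\sqrt n$, by [FK81] and (F1).
- **(F3)** If $\varepsilon_i$ are independent random signs and $T$ is a bounded set of vectors, then $\mathbb E\sup_{t\in T}|\sum\varepsilon_it_i^+|\le2\,\mathbb E\sup_{t\in T}|\sum\varepsilon_it_i|$ [LT91, Theorem 4.12].
- **(F4)** Let $\|Z\|_{\infty\to1}=\max_{a,b\in\{\pm1\}^n}a^TZb$. Every $Z$ can be written as $D_uTD_v$ with unit vectors $u,v$ and $\|T\|_{op}\le2\|Z\|_{\infty\to1}$ (Grothendieck; see [Tro09]). Deleting the indices with $\max(u_i^2,v_i^2)>2/(\eta n)$ leaves a set $U$ with $|U|\ge(1-\eta)n$ and $\|Z[U]\|_{op}\le4\|Z\|_{\infty\to1}/(\eta n)$.

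## 2 The Lovász–Schrijver operator

### 2.1 Definitions

Let $N_+^0(G)=\{x\in[0,1]^V: x_i+x_j\le1\text{ for all }ij\in E\}$. For $r\ge1$, a vector $x\in[0,1]^V$ belongs to $N_+^r(G)$ if there is a symmetric matrix $Y$ with diagonal $x$ such that $Y\succeq xx^T$ and, for all $i$,
$$Ye_i\in x_iN_+^{r-1}(G),\qquad x-Ye_i\in(1-x_i)N_+^{r-1}(G).$$
We call $Y$ a *certificate* for $x$. It is nonnegative and vanishes on edges. We write $N_+(G)=N_+^1(G)$, and for $w\ge0$ we let $\mathrm{val}_1(G,w)=\max\{w^Tx:x\in N_+(G)\}$.

### 2.2 Useful properties

The following properties are proved in [LS91] and [FK03, Appendix A].

- **(P1)** The sets $N_+^r(G)$ are convex and decrease with $r$. If $0\le x'\le x\in N_+^r(G)$, then $x'\in N_+^r(G)$.
- **(P2)** A vector supported on $U$ is in $N_+^r(G)$ if and only if its restriction is in $N_+^r(G[U])$.
- **(P3)** If $z$ is supported on $G_i$, then $z+e_i\in N_+^r(G)$ if and only if $z\in N_+^r(G)$.

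The next lemma records two standard upper bounds.

**Lemma 2.1.** *(a) If $x\in N_+(G)$ is supported on $S$ and has certificate $Y$, then $(\mathbf 1^Tx)^2\le\mathbf 1^TY\mathbf 1\le(1+\|A[S]\|_{op})\mathbf 1^Tx$.*

*(b) For $r\ge1$, $\mathrm{val}_r(G)\le1+\max_i\mathrm{val}_{r-1}(G_i)$.*

*Proof.* For (a), use $Y\succeq xx^T$ and $\mathbf 1^TY\mathbf 1=\operatorname{tr}Y+\langle A[S],Y\rangle$. For (b), bound $\mathbf 1^TY\mathbf 1$ instead by summing $\mathbf 1^TYe_i\le x_i(1+\mathrm{val}_{r-1}(G_i))$. ∎

**Lemma 2.2.** *Let $Y$ be symmetric with diagonal $x\in[0,\xi]^V$, where $\xi\le1/2$. Suppose that $Y\succeq xx^T$, that $Y$ vanishes on edges, and that $0\le Y_{ij}\le x_i/2$ for $i\ne j$. Suppose also that $Ye_i-x_ie_i\in x_iN_+^{r-1}(G)$ for all $i$, which is automatic when $r=1$. Then $(1-\xi)^rx\in N_+^r(G)$.*

*Proof.* We show by induction on $k\le r$ that $(1-\xi)^kx\in N_+^k(G)$. The case $k=0$ is clear. For $k\ge1$, put $\rho=(1-\xi)^k$ and use the matrix $\rho Y\succeq\rho^2xx^T$. Its columns are as required by (P3). Also $0\le\rho(x-Ye_i)\le(1-\rho x_i)(1-\xi)^{k-1}x$, so the remaining condition follows from the induction hypothesis. ∎

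Our first application is a simplified form of the uniform solution of [FK03].

**Corollary 2.3.** *Let $0\le\lambda\le1/4$ satisfy $\lambda(1+\|A[S]\|_{op})\le1$. Suppose that $r=1$, or that $2\lambda\mathbf 1_{S\cap V(G_i)}\in N_+^{r-1}(G)$ for all $i\in S$. Then $(1-\lambda)^r\lambda\mathbf 1_S\in N_+^r(G)$. In particular, every $S$ satisfies $\mathbf 1_S\in16(1+\|A[S]\|_{op})N_+^2(G)$.*

*Proof.* Apply Lemma 2.2 to $Y=((\lambda-\lambda^2)I+\lambda^2A+\lambda^2J)[S]$. For the last claim let $a=1+\|A[S]\|_{op}$. Take first $r=1$ and $\lambda=1/(4a)$, and then $r=2$ and $\lambda=3/(32a)$. ∎

From now on $G=G_{n,1/2}$.

**Lemma 2.4.** *For every $\epsilon>0$ there is a $\delta>0$ such that the following hold w.o.p.*

*(i) $1+\|A\|_{op}\le(2+\epsilon)\sqrt n$.*

*(ii) Every $v\in[0,1]^n$ with $\mathbf 1^Tv\le\delta n$ satisfies $v/\sqrt n\in\epsilon N_+^2(G)$ and $\mathrm{val}_1(G,v)\le\epsilon\sqrt n$.*

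*(iii) For every symmetric $B$ with entries in $[-1,1]$ there is a symmetric $B'$, supported on non-edges and with entries in $[0,4]$, such that $B\preceq B'+12\sqrt nI$.*

*Proof.* Part (i) follows from (F1) and (F2). For small $\delta$, the same facts and a union bound give $\|A[S]\|_{op}\le\epsilon\sqrt n/40$ for all $|S|\le\sqrt\delta n$. A vector as in (ii) satisfies $v\le\sqrt\delta\,\mathbf 1+\mathbf 1_S$ for such a set $S$. Hence (ii) follows from Corollary 2.3 and Lemma 2.1(a).

For (iii), let $Q$ range over the positive semidefinite matrices of trace 1. The quantity $\sup_Q|\sum A_{ij}Q_{ij}^+|$ is a convex $\sqrt2$-Lipschitz function of the signs. By (F3) its mean is at most $2\mathbb E\|A\|_{op}$, so w.o.p. it is at most $5\sqrt n$. Since $\sum Q_{ij}\ge0$, summing over ordered pairs gives
$$\langle B,Q\rangle\le\sum|Q_{ij}|\le2\sum Q_{ij}^+\le12\sqrt n+4\sum_{\text{non-edges}}Q_{ij}^+=12\sqrt n+\max_{B'}\langle B',Q\rangle.$$
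By the minimax theorem, a single $B'$ works for all $Q$. ∎

## 3 The relaxations in a random graph

This section derives Theorems 1.1 and 1.2, with $\kappa=2c_2$, from the following result. Its proof is given in Section 4.

**Theorem 3.1.** *There is a constant $c_2$, with $2/3<c_2\le1/\sqrt2$, such that for every $0<\eta<c_2$, w.o.p.*
$$(c_2-\eta)\mathbf 1/\sqrt n\in N_+^2(G)\qquad\text{and}\qquad \mathrm{val}_2(G)\le(c_2+\eta)\sqrt n.$$

Put $m_s=n/2^s$ and $r_0=\lfloor\log n-2\log\log n-C\rfloor$.

**Lemma 3.2.** *For every $0<\eta<c_2$ and every sufficiently large $C$, almost surely each set $S$ of size $s\le r_0$ satisfies*
$$1+\|A[V(G_S)]\|_{op}\le(2+\eta)\sqrt{m_s},\qquad \frac{c_2-\eta}{\sqrt{m_s}}\mathbf 1\in N_+^2(G_S),\qquad \mathrm{val}_2(G_S)\le(c_2+\eta)\sqrt{m_s}.$$

*Proof.* Fix $S$ and expose the pairs that meet it. Then $G_S$ is a random graph with edge probability $1/2$, and its order has distribution $\mathrm{Bin}(n-s,2^{-s})$. By the Chernoff bound, Lemma 2.4(i) and Theorem 3.1, the set $S$ fails with probability at most $e^{-cm_s}$, where $c=c(\eta)>0$. There are at most $2^{\log^2n}$ sets, and $m_s\ge2^C\log^2n$, so a union bound applies. ∎

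In the next two subsections we assume the conclusion of Lemma 3.2 and fix $2\le r\le r_0$.

### 3.1 Lower bound on the value

For $0\le s\le r-2$ let $\lambda_s=(c_2-\eta)2^{s-(r-2)}/\sqrt{m_{r-2}}$. Put $\rho_{r-2}=1$ and $\rho_s=(1-\lambda_s)^{r-s}\rho_{s+1}$. We show by downward induction on $s=|S|$ that
$$\rho_s\lambda_s\mathbf 1\in N_+^{r-s}(G_S).$$
The case $s=r-2$ is part of Lemma 3.2. For $s\le r-3$, the bound $c_2\le1/\sqrt2$ gives
$$\lambda_s(2+\eta)\sqrt{m_s}=(c_2-\eta)(2+\eta)2^{-(r-2-s)/2}\le1.$$
Since $2\lambda_s=\lambda_{s+1}$, the inductive step is Corollary 2.3 in the graph $G_S$, with $\lambda=\rho_{s+1}\lambda_s$.

Finally, $1-\rho_0\le\sum_s(r-s)\lambda_s=O(m_r^{-1/2})$, which is $o(1)$ uniformly in $r$. Hence
$$\mathrm{val}_r(G)\ge\rho_0\lambda_0n=(1-o(1))\,2(c_2-\eta)\sqrt{n/2^r}.$$

### 3.2 Upper bound on the value

Applying Lemma 2.1(b) $r-2$ times gives
$$\mathrm{val}_r(G)\le r-2+\max_{|S|=r-2}\mathrm{val}_2(G_S)\le r+2(c_2+\eta)\sqrt{n/2^r}.$$
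Here $r\le\log n\le2^{-C/2}\sqrt{n/2^r}$. Taking $\eta$ small and $C$ large proves Theorem 1.1.

*Proof of Theorem 1.2.* Apply Theorem 1.1 with $\epsilon=1/3$ and $C\ge4$. This covers $2\le r\le r_0$. For $r=1$ use $\mathrm{val}_2\le\mathrm{val}_1\le3\sqrt n$, and for $r>r_0$ use $\alpha(G)\le\mathrm{val}_r\le\mathrm{val}_{r_0}=O(\log n)$. Since $\mathrm{val}_{r_0}\ge4\log n>\alpha(G)$, the rank exceeds $r_0$. ∎

## 4 The first two rounds

### 4.1 A limit space

Generate $G$ from independent uniform *labels* $\gamma_{ij}=\gamma_{ji}\in[0,1]$, with $ij\in E$ if and only if $\gamma_{ij}\le1/2$.

To handle weights, fix $\mu_1,\dots,\mu_p>0$ with sum 1, and divide the vertices into $p$ *types* of prescribed sizes $(\mu_\sigma+o(1))n$. A vector $u\in\mathbb R^p$ also denotes the corresponding vector in $\mathbb R^n$, and the random variable that equals $u_\sigma$ with probability $\mu_\sigma$. Similarly, a $p\times p$ matrix denotes an $n\times n$ matrix that is constant on blocks.

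Consider sequences $X=(X_n)$ of symmetric $n\times n$ matrices that depend on the labels, and let
$$\|X\|=\limsup_{n\to\infty}n^{-1}(\mathbb E\|X_n\|_F^2)^{1/2}.$$
The sequences of finite norm, modulo those of norm zero, form a Banach space. The next lemma is proved in Appendix A. In it, $\zeta$ is a random variable with the semicircle law on $[-2,2]$.

**Lemma 4.1.** *This Banach space has a closed subspace, whose elements we call* fields, *that is a Hilbert space under $\langle X,X'\rangle=\lim n^{-2}\mathbb E\operatorname{tr}X_nX_n'$ and has the following properties.*

*(a) It is the orthogonal sum of four nonzero subspaces: the fields $\sqrt nD_d$ with $d\in\mathbb R^p$, the block-constant fields, the* series *fields and the* prime *fields. We write $\bar X$ for the block-constant part of $X$. We call $X$* hollow *if its first part is zero. Erasing the diagonal of a hollow field does not change the field.*

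*(b) The hollow fields are identified, linearly and isometrically, with random variables on a probability space $\Omega$ that carries two types and a label $\gamma$. The matrix of labels corresponds to $\gamma$. Applying a Lipschitz function to the off-diagonal entries of finitely many hollow fields corresponds to applying it to their random variables; the function may depend symmetrically on the two types. Conditioned on the types, a hollow $X$ has mean $\bar X$, and a series field is a centered Gaussian independent of $\gamma$.*

*(c) If $X$ is a field, so are $X_+$ and $X_-$. Call $X$* positive *if $X_-=0$. Then $X$ is positive if and only if both $\bar X$ and $X-\bar X$ are.*

*(d) Let $p=1$. The row averages of a hollow $X$ converge in mean square to $\mathbb EX$. If $h$ is a prime field of norm 1 and $\phi$ is Lipschitz, then $\sqrt n\,\phi(h/\sqrt n)$, defined spectrally, is a field of squared norm $\mathbb E\phi(\zeta)^2$. It equals $\mathbb E[\phi(\zeta)]\sqrt nI+\mathbb E[\zeta\phi(\zeta)]h$ plus a series field.*

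*(e) Let $\mathcal N(\rho)$ be the set of sums $B+Z$ of symmetric matrices with $\max|B_{ij}|\le\rho$ and $\|Z\|_{op}\le\rho\sqrt n$. There is a $C_0=C_0(\mu)$ such that every field of norm at most $\epsilon$ has a representative with values in $\mathcal N(C_0\epsilon)$.*

A *Lipschitz field* is a field given by maps $\gamma\mapsto X_n$ that commute with type-preserving permutations of the vertices and are $L$-Lipschitz into the Frobenius norm, for some $L$ independent of $n$. Let $\mathcal H$ be the closure of the space of Lipschitz fields.

The space $\mathcal H$ contains the first two subspaces in (a) and the matrix of labels. It is closed under $X\mapsto X_\pm$ and under the operations in (b). Lipschitz functions are dense in $L^2$ of any probability measure on $\mathbb R^k$. So $\mathcal H$ also contains every square-integrable Borel function of finitely many of its hollow elements, viewed as random variables.

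The positive fields form a closed convex cone in $\mathcal H$, and the distance from $X$ to this cone is $\|X_-\|$. The cone is self-dual, since $X=X_+-X_-$ is an orthogonal decomposition. The separation theorem therefore gives the following alternative.

> **(S)** For a convex set $\mathcal D\subseteq\mathcal H$, either $\inf_{X\in\mathcal D}\|X_-\|=0$, or some positive $Q\in\mathcal H$ satisfies $\langle Q,X\rangle<0$ for all $X\in\mathcal D$.

Let $\nu=1_{\{\gamma>1/2\}}$ be the indicator of a non-edge. Let $\mathcal C_1$ be the set of hollow $y\in\mathcal H$ that, as random variables, are bounded, nonnegative and zero on edges.

If $y\in\mathcal C_1$ and $y\le K$, then $y$ is a limit of Lipschitz fields whose *matrices* have entries in $[0,K]$ and are supported on non-edges. Indeed, take $\psi(\gamma)\min(y_0^+,K)$, where $y_0$ is a hollow Lipschitz field close to $y$, and $\psi$ is a Lipschitz function with $0\le\psi\le\nu$ that is close to $\nu$ in $L^2$. We call these the *standard approximations* of $y$.

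### 4.2 Rounding

For $v\in\mathbb R^n$ and a random variable $f$, let $\Delta(v,f)$ be the Wasserstein distance $W_1$ between the empirical law of $v$ and the law of $f$. For two vectors, this distance is the least value of $\|v-v'\|_1/n$ over reorderings of $v'$.

**Lemma 4.2.** *There is a $C_1=C_1(\mu)$ with the following property. Let $\epsilon,\eta>0$, and let $X$ be a Lipschitz field with $\|X_-\|\le\epsilon$. Then w.o.p., for every assignment of types with the prescribed sizes, there are a set $U$ with $|U|\ge(1-\eta)n$ and a symmetric $B$, supported on non-edges and with entries in $[0,C_1\epsilon]$, such that*
$$(X+B+C_1\epsilon\sqrt nI)[U]\succeq0.\tag{1}$$
*If $p=1$ and $z$ is a Lipschitz field with uniformly bounded entries, we may also require $\Delta(ze_i,z)\le\eta$ for all $i\in U$.*

It is essential that $C_1$ does not depend on the Lipschitz constant of $X$.

*Proof.* Fix an assignment of types. Let $R$ be $X_-$ minus its nearest point in the convex set $\mathcal N(C_0\epsilon)$. Then $R$ is $L$-Lipschitz for some $L$ and commutes with type-preserving permutations. By Lemma 4.1(e), $\mathbb E\|R\|_F=o(n)$.

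Let $\delta>0$ be a small constant, and let $R'$ be the projection of $R$ onto the Frobenius ball of radius $\delta n$. By (F1), $R=R'$ except with probability $e^{-\Omega(n^2)}$. Define
$$T_{ij}=\operatorname{sign}(R'_{ij})\,(|R'_{ij}|-\epsilon)^+.$$
The entries of $R'-T$ are at most $\epsilon$ in absolute value.

A matrix in the ball has at most $(\delta n/\epsilon)^2$ entries of absolute value at least $\epsilon$, and the ball is convex. So for $a,b\in\{\pm1\}^n$, the quantity $a^TTb$ is a $(\delta n/\epsilon)$-Lipschitz function of $R'$, and an $(L\delta n/\epsilon)$-Lipschitz function of the labels. By (F1) and a union bound over $a,b$,
$$\mathbb P\big[\|T-\mathbb ET\|_{\infty\to1}>\epsilon\eta n^{3/2}\big]\le C4^n\exp\Big(-\frac{\epsilon^4\eta^2n}{CL^2\delta^2}\Big).$$
For small enough $\delta$ this is at most $(2p)^{-n}$, which allows a union bound over all assignments.

By symmetry, the off-diagonal entries of $\mathbb ET$ are constant on each block. Since $\|\mathbb ET\|_F\le\delta n$, they are $O_\mu(\delta)$, and the diagonal of $\mathbb ET$ has $\ell_1$ norm at most $\delta n^{3/2}$. So for small $\delta$, the matrix $R$ is the sum of a matrix with entries in $[-2\epsilon,2\epsilon]$ and a matrix $Z$ with $\|Z\|_{\infty\to1}\le2\epsilon\eta n^{3/2}$.

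By (F4) there is a set $U$ with $|U|\ge(1-\eta/2)n$ and $\|Z[U]\|_{op}\le16\epsilon\sqrt n$. Thus $X_-[U]\in\mathcal N((C_0+16)\epsilon)$. Since $X+X_-\succeq0$, applying Lemma 2.4(iii) to the part with small entries gives (1).

For the last claim, Lemma 4.1(b,d) shows that the row averages of $f(z)$ converge to $\mathbb Ef(z)$ for every Lipschitz $f$. As $z$ is bounded, $n^{-1}\sum_i\Delta(ze_i,z)$ has mean $o(1)$. It is an $O(1/n)$-Lipschitz function of the labels, so w.o.p. it is at most $\eta^2/2$. It therefore suffices to delete $\eta n/2$ more vertices. ∎

Suppose that (1) holds, and that $x\in N_+(G)$ is supported on $U$ and has certificate $Y$. Take the trace inner product of (1) with $Y$. Lemmas 2.1(a) and 2.4(i) then give
$$\operatorname{tr}(XY)\ge-4C_1\epsilon\sqrt n\;\mathbf 1^Tx,\qquad\text{and}\qquad\mathbf 1^Tx\le3\sqrt n.\tag{2}$$

### 4.3 One round with weights

Call a bounded random variable $f\ge0$ *feasible* if for all $K,\epsilon>0$ there is a $\delta>0$ such that, w.o.p., every $v\in[0,K]^n$ with $\Delta(v,f)\le\delta$ satisfies $v/\sqrt n\in(1+\epsilon)N_+(G)$.

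By Lemma 2.4(ii), it is enough to check this for all reorderings of one uniformly bounded sequence $v_n\ge0$ with $\Delta(v_n,f)\to0$. Any joint law of two bounded variables is a limit of empirical laws of pairs of vectors. It follows that the feasible variables on a given probability space form a convex set, and that $f'$ is feasible whenever $0\le f'\le f$ and $f$ is feasible.

**Lemma 4.3.** *Let $u\in\mathbb R^p$ be nonnegative. If $\inf_{y\in\mathcal C_1}\|(\sqrt nD_u+y-uu^T)_-\|=0$, then $u$ is feasible.*

*Proof.* Given $\epsilon$, choose a standard approximation $y$ for which the norm is at most $\epsilon$. Apply Lemma 4.2, and remove from $U$ the vertices with $u_i=0$. Let $\theta=1+C_2\epsilon$, where $C_2u_\sigma\ge C_1$ whenever $u_\sigma>0$. Put
$$x=\frac{D_u\mathbf 1_U}{\theta\sqrt n},\qquad Y=D_x+\frac{(y+B)[U]}{\theta^2n}.\tag{3}$$
By (1),
$$\theta^2n(Y-xx^T)=(\theta\sqrt nD_u+y+B-uu^T)[U]\succeq0.$$
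The off-diagonal entries of $Y$ are $O(1/n)$, while $x_i=\Theta(1/\sqrt n)$ on $U$. So Lemma 2.2 gives $(1-o(1))x\in N_+(G)$.

If $\eta$ is small, the part of $u/\sqrt n$ outside $U$ lies in $\epsilon N_+^2(G)$ by Lemma 2.4(ii). Hence $u/\sqrt n\in(1+O(\epsilon))N_+(G)$ for every assignment of types. ∎

For nonnegative $w\in\mathbb R^p$ define
$$\Lambda(w)=\sup\{\mathbb E[uw]:u\in\mathbb R^p\text{ is feasible}\}.$$
This defines $\Lambda(w)$ for every nonnegative random variable with finitely many values, by taking its level sets as the types. Let $c_1=\Lambda(1)$.

**Lemma 4.4.** *For every such $w$ and every $\epsilon>0$, w.o.p. $|\mathrm{val}_1(G,w)/\sqrt n-\Lambda(w)|\le\epsilon$ for every assignment of types. Moreover, $c_1\le1$.*

The bound $c_1\le1$ also follows from [PX26]. We include a short direct proof.

*Proof.* The lower bound on $\mathrm{val}_1$ follows from the definition of feasibility, and it shows that $\Lambda(w)$ is finite. For the upper bound, fix $t>0$ and apply (S) to
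$$\mathcal D=\{t\sqrt nD_w-ww^T+q:\ q\in\mathcal H\text{ is hollow and }q\le0\text{ on non-edges}\}.$$

*First alternative.* As with standard approximations, there is a Lipschitz $X\in\mathcal D$ with $\|X_-\|\le\epsilon$ whose matrix $q$ is zero on the diagonal and nonpositive on non-edges. For $x\in N_+(G)$ supported on $U$, (2) gives
$$(w^Tx)^2\le w^TYw\le t\sqrt n\,w^Tx+O(\epsilon n).$$
For small $\eta$, the vertices outside $U$ contribute at most $\epsilon\sqrt n$, by Lemma 2.4(ii). So $\mathrm{val}_1(G,w)\le(t+O(\sqrt\epsilon))\sqrt n$ for all assignments, where $\epsilon$ is arbitrary.

*Second alternative.* Write $Q=\sqrt nD_d+y$ with $y$ hollow. Testing large multiples of $q=(1-\nu)y$ and of $q=\nu\min(y,0)$ shows that $y$ is nonnegative and zero on edges. Testing $q=0$ gives $\omega^T\bar y\omega>t\,\omega^Td$, where $\omega_\sigma=\mu_\sigma w_\sigma$ and the products are in $\mathbb R^p$. We have $d\ge0$, and after increasing $d$ slightly we may assume $d>0$.

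Let $v=\bar y\omega/\sqrt{\omega^T\bar y\omega}\ge0$. By Lemma 4.1(c), $\bar y\succeq0$, so $\bar y\succeq vv^T$ by Cauchy–Schwarz. The same lemma shows that $Q-vv^T$ is positive. Multiply it on both sides by the diagonal matrix with entries $v_\sigma/d_\sigma$. The result is a positive field $\sqrt nD_u+y'-uu^T$, where $u_\sigma=v_\sigma^2/d_\sigma$ and $y'$ lies in the closure of $\mathcal C_1$. By Lemma 4.3, $u$ is feasible. Hence
$$\Lambda(w)\ge\omega^Tu\ge(\omega^Tv)^2/\omega^Td>t.$$
So the first alternative holds for every $t>\Lambda(w)$, which proves the upper bound.

Now let $p=1$, $w=1$ and $0<t<c_1$. Then the second alternative holds. Scale $Q$ so that $d=1$, and put $m=\mathbb Ey>t$. Write $y=mJ+ah+bg$, where $a,b\ge0$, and $h$ and $g$ are a prime and a series field of norm 1. The field $Z=Q-mJ$ is positive, and $\|h_+\|^2=1/2$ by Lemma 4.1(d). Therefore
$$a=\langle Z,h\rangle\le\langle Z,h_+\rangle\le\sqrt{(1+a^2+b^2)/2},$$
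that is, $a^2-b^2\le1$. Bessel's inequality for $y$ and the orthonormal pair $\sqrt2\nu,\ \sqrt2\nu g$ gives $m^2+a^2+b^2\ge2m^2+2b^2$. Thus $t<m\le1$, and $c_1\le1$. ∎

We note two consequences. First, let $z$ be feasible and defined on the same space as $w$. Applying the lemma to pairs of vectors that approximate the joint law gives
$$\mathbb E[zw]\le\Lambda(w).\tag{4}$$
Second, for an event $\mathcal E$, (P2) and the lemma give $\Lambda(1_{\mathcal E})=c_1\sqrt{\mathbb P(\mathcal E)}$. So $a1_{\mathcal E}$ is feasible whenever $0\le a\sqrt{\mathbb P(\mathcal E)}<c_1$.

### 4.4 Lower and upper bounds for two rounds

From now on fields have a single type. Let $\mathcal C_2$ be the convex set of feasible elements of $\mathcal C_1$, and define
$$c_2=\sup\Big\{t\ge0:\ \inf_{z\in\mathcal C_2}\|(\sqrt nI+z-tJ)_-\|=0\Big\}.\tag{5}$$
Since $J$ is positive, the infimum is zero for all $t<c_2$. Pairing with $J$ shows that the norm in (5) is at least $t-\mathbb Ez$. By (4), $\mathbb Ez\le\Lambda(\nu)=c_1/\sqrt2$. Hence $c_2\le1/\sqrt2$.

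**Lemma 4.5.** *For $0<t<c_2$ and $\epsilon>0$, w.o.p. $t\mathbf 1/\sqrt n\in(1+\epsilon)N_+^2(G)$.*

*Proof.* Choose $z\in\mathcal C_2$ for which the norm in (5) is less than $\epsilon/t$, and let $z\le K$. Feasibility of $z$ provides a $\delta$ for $K$ and $\epsilon$. Choose a standard approximation $z'$ with $\|z'-z\|\le\delta/2$ for which the norm is still less than $\epsilon/t$.

Repeat the construction (3) with $u=t$ and $y=tz'$, requiring also that $\Delta(z'e_i,z')\le\delta/2$ for $i\in U$. For these $i$,
$$0\le\frac{Ye_i-x_ie_i}{x_i}\le\frac1\theta\Big(\frac{z'e_i}{\sqrt n}+\frac{C_1\epsilon}{t}\cdot\frac{\mathbf 1}{\sqrt n}\Big).$$
Here $z'e_i/\sqrt n\in(1+\epsilon)N_+(G)$. This uses the fact that feasibility covers all vectors at once, including those that depend on $G$. Also $\mathbf 1/\sqrt n\in48N_+(G)$ by Corollary 2.3.

With $C_2=1+48C_1/t$, the right-hand side therefore lies in $N_+(G)$. Lemma 2.2 gives $(1-o(1))x\in N_+^2(G)$. Adding the vertices outside $U$ as before, we get $t\mathbf 1/\sqrt n\in(1+O(\epsilon))N_+^2(G)$, and we rescale $\epsilon$. ∎

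**Lemma 4.6.** *Let $k\in\{1,2\}$ and $t>c_k$. There is a positive $Q=d\sqrt nI+q\in\mathcal H$, with $q$ hollow and $\mathbb Eq=1$, such that*
$$d+\mathbb E[qz]\le t\tag{6}$$
*for every $z\in L^2(\Omega)$ that is nonnegative, zero on edges and, if $k=2$, feasible. If $k=2$, then also $d+\Lambda(w)\le t$ for every finitely valued function $w$ of $(q,\gamma)$ with $0\le w\le\nu q^+$.*

*Proof.* Apply (S) to $\sqrt nI+\mathcal C_k-tJ$. The first alternative is excluded by Lemma 4.3 if $k=1$, and by (5) if $k=2$. So there is a positive $Q$ with $d+\mathbb E[qz]<t\,\mathbb Eq$ for all $z\in\mathcal C_k$. Since $d\ge0$, taking $z=0$ gives $\mathbb Eq>0$, and we normalize $\mathbb Eq=1$.

If $k=1$, then $\mathcal C_1$ is a cone, which forces $q\le0$ on non-edges. This gives (6).

If $k=2$, let $u$ be a feasible function of $w$. Then $z=u1_{\{w>0\}}$ lies in $\mathcal C_2$, and $\mathbb E[uw]\le\mathbb E[qz]$. Thus $d+\Lambda(w)\le t$. Letting $w$ increase to $\nu q^+$ and using (4) gives (6). ∎

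**Lemma 4.7.** *For $t>c_2$ and $\epsilon>0$, w.o.p. $\mathrm{val}_2(G)\le(t+\epsilon)\sqrt n$.*

*Proof.* Take $Q$ from Lemma 4.6 with $k=2$. Choose $K\ge1$ so that truncating $q$ to $[-K,K]$ changes it by at most $\epsilon$ in norm. By Lemma 2.4(ii), choose $\delta$ so that $\mathrm{val}_1(G,v)\le\epsilon\sqrt n$ for all $v\in[0,K]^n$ with $\mathbf 1^Tv\le3\delta n$.

Choose a finitely valued function $w\ge0$ of $(q,\gamma)$ that approximates $\nu\min(q^+,K)$ from below within $\delta/2$. Next choose a Lipschitz field $q'$ with zero diagonal and entries in $[-K,K]$, and a Lipschitz function $\psi$ with $\nu\le\psi\le1$. Take them so close to the truncation of $q$ and to $\nu$ that $\|q'-q\|\le2\epsilon$, and that the Lipschitz field $z=\psi(\gamma)(q')^+$ satisfies $\|z-w\|\le\delta$.

By Lemma 4.1(c), $Q-J$ is positive. So $X=d\sqrt nI+q'-J$ satisfies $\|X_-\|\le2\epsilon$. Apply Lemma 4.2 to $X$ and $z$ with $\eta=\delta$. For $i\in U$, the vector $ze_i$ is within $\ell_1$ distance $3\delta n$ of the vector $w$ under some assignment of its types. Lemma 4.4 then gives
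$$\mathrm{val}_1(G,ze_i)\le(\Lambda(w)+2\epsilon)\sqrt n\le(t-d+2\epsilon)\sqrt n.$$

Let $x\in N_+^2(G)$ be supported on $U$, with certificate $Y$. We have $q'\le z$ on non-edges, and $Ye_i\in x_iN_+(G)$. By (2),
$$(\mathbf 1^Tx)^2\le\mathbf 1^TY\mathbf 1\le\sum_{i\in U}x_i\big(d\sqrt n+\mathrm{val}_1(G,ze_i)+O(\epsilon)\sqrt n\big)\le(t+O(\epsilon))\sqrt n\;\mathbf 1^Tx.$$
The vertices outside $U$ contribute at most $\epsilon\sqrt n$. Rescaling $\epsilon$ completes the proof. ∎

### 4.5 A lower bound on the constant

To finish the proof of Theorem 3.1, it remains to show that $c_2>2/3$.

For a Lipschitz $\phi\ge0$ with $\mathbb E\phi(\zeta)=1$, define
$$a_\phi=\mathbb E[\zeta\phi(\zeta)],\qquad b_\phi=\big(\operatorname{Var}\phi(\zeta)-a_\phi^2\big)^{1/2}.$$
For a square-integrable $z=\nu f(g)\ge0$, where $g$ is a standard Gaussian independent of $\nu$, define
$$b_z=\mathbb E[gz],\qquad a_z=\big(\operatorname{Var}z-b_z^2\big)^{1/2}.$$

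**Lemma 4.8.** *If $a_z\le a_\phi$ and $b_\phi\le b_z$, then $c_1\ge\mathbb Ez$. If in addition $z$ is feasible, then $c_2\ge\mathbb Ez$.*

*Proof.* Let $t>c_k$ and take $Q$ from Lemma 4.6. Write $q=J+ah+bg$, where $a,b\ge0$, and $h$ and $g$ are a prime and a series field of norm 1. Pairing $Q$ with the positive field $\sqrt n\,\phi(-h/\sqrt n)$ gives $0\le d-aa_\phi+bb_\phi$, by Lemma 4.1(d).

Define $z$ using this $g$. A series field orthogonal to $g$ is independent of $(g,\gamma)$. So the series part of $z$ is $b_zg$, and its prime part has norm $a_z$. Thus $\mathbb E[qz]\ge\mathbb Ez+bb_z-aa_z$. Adding the two inequalities and using (6), we get $t\ge\mathbb Ez$. ∎

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. To six decimal places,
$$\Phi(1.4)=0.919243,\quad\varphi(1.4)=0.149727,\quad\Phi(1)=0.841345,\quad\varphi(1)=0.241971.$$

**One round.** Take $\phi(\zeta)=\frac{3\pi}4\zeta^+$. Then $a_\phi^2=9\pi^2/64>1.387$ and $b_\phi^2=9\pi^2/64-1<0.388$. Take $z=1.37\,\nu\,(g+1.4)^+$. With $\Phi$ and $\varphi$ evaluated at $1.4$,
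$$\mathbb Ez=0.685(1.4\Phi+\varphi)>0.9841,\qquad b_z=0.685\,\Phi>0.6296,$$
$$\mathbb Ez^2=\tfrac12(1.37)^2(2.96\Phi+1.4\varphi)<2.7503.$$
So $b_z^2>0.396$ and $a_z^2<1.386$. Hence $c_1>0.984$.

**Two rounds.** Take $\phi(\zeta)=(\zeta+2)^2(6-\zeta)/26$ on $[-2,2]$, extended by constants. In the orthonormal polynomials of the semicircle law,
$$26\,\phi(\zeta)=26+18\zeta+2(\zeta^2-1)-(\zeta^3-2\zeta).$$
So $a_\phi^2=81/169>0.479$ and $b_\phi=\sqrt5/26<0.0861$.

Take $z=0.73\,\nu+0.72\,\nu1_{\{g>-1\}}$. We have
$$0.73\sqrt{1/2}+0.72\sqrt{\Phi(1)/2}<0.9832<c_1.$$
So $z$ is a convex combination of two feasible multiples of indicators, and is feasible. Moreover,
$$\mathbb Ez=\tfrac12(0.73+0.72\,\Phi(1))>0.6678,\qquad b_z=0.36\,\varphi(1)>0.0871,$$
$$\mathbb Ez^2=\tfrac12\big(0.73^2(1-\Phi(1))+1.45^2\,\Phi(1)\big)<0.9268.$$
So $a_z^2<0.474$, and $c_2>0.6678>2/3$. Together with Lemmas 4.5 and 4.7, this proves Theorem 3.1. ∎

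## A Properties of the limit space

This appendix proves Lemma 4.1.

### A.1 Networks

A *Walsh function* is a finite product of the $\pm1$ binary digits of a point in $[0,1]$. The Walsh functions form an orthonormal basis of $L^2[0,1]$.

A *network* $\alpha$ is a finite simple graph with an ordered pair of distinct *terminals*, in which every vertex lies on a simple path between the terminals. Each vertex has a type, and each edge $e$ carries a nonconstant Walsh function $\chi_e$. Vertices other than the terminals are called *inner*. We write $|\alpha|$ for the number of vertices, and $\alpha^T$ for $\alpha$ with its terminals exchanged. Isomorphic networks are identified.

A network is *series* if some inner vertex lies on all paths between the terminals, and is *prime* otherwise. If the types agree, the concatenation $\alpha\cdot\beta$ identifies the second terminal of $\alpha$ with the first terminal of $\beta$. Cutting at the separating vertices writes every network uniquely as a concatenation of primes.

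Define
$$M_\alpha(i,j)=n^{-(|\alpha|-2)/2}\sum_\pi\prod_e\chi_e(\gamma_{\pi(e)}),\qquad m_\alpha=M_\alpha/\sqrt n,$$
where $\pi$ ranges over the type-preserving injections of the vertices of $\alpha$ into $V$ that send the terminals to $i$ and $j$. Let $\Pi_\sigma$ be the diagonal projection onto type $\sigma$, and let $J_{\sigma\tau}$ be the all-ones block for types $\sigma,\tau$.

The sequences $\sqrt n\Pi_\sigma$, $J_{\sigma\tau}$ and $M_\alpha$ are orthogonal in the limit. Their squared norms converge to $\mu_\sigma$, $\mu_\sigma\mu_\tau$ and $|\mathrm{Aut}\,\alpha|\prod_{v\in\alpha}\mu_{\mathrm{type}(v)}$, respectively.

Their symmetric finite linear combinations are the *polynomial fields*, and the fields are the closure of these. The series fields and the prime fields are the closed subspaces that come from series and prime networks. This proves part (a).

For a random matrix $Z$, let $\|Z\|_k=(n^{-1}\mathbb E\operatorname{tr}|Z|^k)^{1/k}$. These norms satisfy Hölder's inequality. The next bound is a fixed-moment form of the graph matrix bounds of [AMP16], proved by the usual count of first and last appearances.

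**Lemma A.1.** *For every network $\alpha$ and every $k$, $\|m_\alpha\|_{2k}=O(1)$.*

*Proof.* A term of $\operatorname{tr}(m_\alpha m_\alpha^T)^k$ is a cyclic chain of $2k$ copies of $\alpha$ and $\alpha^T$, which starts and ends at a vertex $i_0$. Its mean is zero unless every pair that it uses occurs in at least two copies. Assume that this holds.

Among the vertices of the $t$th copy other than $i_0$, let $F_t$ be those in no earlier copy, and let $L_t$ be those in no later copy. The sets $F_t$ and $L_t$ are disjoint, and no edge of the copy joins them, since otherwise some pair would occur only once. The first terminal is not in $F_t$, and the second is not in $L_t$. So a path between the terminals contains a vertex in neither set, and $|F_t|+|L_t|\le|\alpha|-1$.

Summing over $t$ shows that the chain has at most $k(|\alpha|-1)+1$ distinct vertices. The normalizing factor is $n^{-k(|\alpha|-1)}$, so the expected trace is $O(n)$. ∎

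In particular, $\mathbb E\|M_\alpha\|_{op}^2=O(n^{3/2})$. Hence the row averages of $M_\alpha$ tend to zero in mean square. By approximation, this proves the first claim of part (d).

**Expanding products.** In a product of two of these sums, group the terms according to which vertices of the two networks have the same image. For each such pattern, merge those vertices, multiply the Walsh functions on coinciding edges, and delete an edge if the product is 1.

Call an inner vertex of the resulting graph *idle* if no edge remains at it. An idle vertex belongs to both networks and has the same edges and Walsh functions in both. In particular, all its neighbors belong to both networks. Summing over its image gives a deterministic factor $(\mu_\sigma+o(1))n$.

Suppose that the resulting graph has $k$ inner vertices, of which $k_0$ are idle. By orthogonality, the pattern contributes a sum of $L^2$ norm $O(n^{(k+k_0)/2})$ before normalization.

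### A.2 Entrywise operations

Call a network *solid* if its terminals are not adjacent and its inner vertices induce a nonempty connected graph. Every series network is solid. Every network consists of solid components that share the terminals, together with possibly an edge between the terminals.

Fix $i\ne j$, and consider networks whose terminal types are those of $i$ and $j$. We also allow the edgeless graph on the two terminals, for which $M(i,j)=1$.

Let $\alpha$ be solid. In $M_\alpha(i,j)M_\beta(i,j)$, a pattern that merges $l$ pairs of inner vertices contributes $O(n^{(k_0-l)/2})$. It is therefore negligible unless all merged vertices are idle. In that case, by connectivity, either nothing is merged or $\alpha$ is matched with a whole component of $\beta$. Hence
$$M_\alpha(i,j)M_\beta(i,j)=M_{\beta+\alpha}(i,j)+k_\alpha v_\alpha M_{\beta-\alpha}(i,j)+o(1).\tag{7}$$
Here $\beta\pm\alpha$ adds or removes a component, $k_\alpha$ is the number of components of $\beta$ isomorphic to $\alpha$, and $v_\alpha=\lim\mathbb EM_\alpha(i,j)^2$. The error tends to zero in $L^2$. It is a polynomial of bounded degree in independent signs, so by hypercontractivity it tends to zero in every $L^k$.

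Equation (7) is the recurrence of the monic Hermite polynomials $H_k(\cdot\,;v_\alpha)$ of variance $v_\alpha$. By induction,
$$M_\beta(i,j)=\chi(\gamma_{ij})\prod_\alpha H_{k_\alpha}(M_\alpha(i,j);v_\alpha)+o(1)\tag{8}$$
in every $L^k$. Here $\chi$ is the function on the edge between the terminals, or 1 if there is no such edge.

Taking expectations in (8) shows that the variables $M_\alpha(i,j)$, for solid $\alpha$, converge jointly in moments to independent Gaussians $\xi_\alpha$ of variance $v_\alpha$. These variables do not involve $\gamma_{ij}$.

Let $\Omega$ carry two independent types with law $\mu$, a uniform label $\gamma$, and the Gaussians $\xi_\alpha$. Map $M_\beta$ to $\chi(\gamma)\prod H_{k_\alpha}(\xi_\alpha;v_\alpha)$ times the indicator of its terminal types, and map $J_{\sigma\tau}$ to the indicator of $(\sigma,\tau)$. This is an isometry onto a dense subspace of $L^2(\Omega)$.

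Let $f$ be a Lipschitz function of finitely many hollow polynomial fields, and let $P$ be a linear combination of the $M_\beta$ and $J_{\sigma\tau}$. We have convergence in law and bounded fourth moments. So $\|f-P\|$ equals the $L^2(\Omega)$ distance between the corresponding random variables, which can be made arbitrarily small. Symmetrizing $P$ does not increase it.

Thus $f$ is a field with the stated random variable. The Lipschitz property extends this to all hollow fields. The label matrix is a field by its Walsh expansion. This proves part (b).

### A.3 Spectral operations

Write $Z\approx Z'$ if $\|Z-Z'\|_k\to0$ for every $k$.

**Lemma A.2.** *Let $\alpha$ be prime, and suppose that $\alpha\cdot\beta$ is defined. Then $m_\alpha m_\beta\approx m_{\alpha\cdot\beta}+R$, where $R$ is a constant multiple of $m_{\beta'}$ if $\beta=\alpha^T\cdot\beta'$, a constant multiple of some $\Pi_\sigma$ if $\beta=\alpha^T$, and zero otherwise.*

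*Proof.* By Lemma A.1 and interpolation, it suffices to consider $\|\cdot\|_2$. Let $a$ be the first terminal of $\alpha$, and let $c$ be the vertex at which $\alpha$ and $\beta$ are joined.

Consider an off-diagonal entry of $M_\alpha M_\beta/\sqrt n$. A pattern that merges $l$ pairs of vertices other than $c$ contributes $O(n^{(k_0-l)/2})$. Let $W$ be the set of these merged vertices that are not idle, where the two outer terminals never count as idle. Then $k_0-l$ equals $1-|W|$ if $c$ is idle, and $-|W|$ otherwise.

Suppose that $c$ is not idle. The pattern is negligible unless $W=\emptyset$. From an idle vertex there is a path in $\alpha$ to $a$ that avoids $c$, and the first non-idle vertex on it would lie in $W$. So nothing is merged, and we obtain $M_{\alpha\cdot\beta}$.

Suppose that $c$ is idle. On every path in $\alpha$ from $c$ to $a$, the first non-idle vertex lies in $W$. The pattern is negligible unless $|W|=1$. Since $\alpha$ is prime, this forces $W=\{a\}$, and all other vertices of $\alpha$ are idle. Hence $\beta=\alpha^T\cdot\beta'$, and we obtain $M_{\beta'}$ times a convergent deterministic factor.

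Finally, the diagonal entries of $m_\alpha m_\beta$ are the row averages of the entrywise product of $M_\alpha$ and $M_{\beta^T}$. By (8), this product is, up to a negligible error, a linear combination of network matrices and one block $J_{\sigma\tau}$. Only the block contributes to the row averages in the limit. By orthogonality, its coefficient is zero unless $\beta=\alpha^T$. ∎

Let $\mathcal A$ be the span of the $\Pi_\sigma$ and the $m_\beta$, with inner product $\lim n^{-1}\mathbb E\operatorname{tr}Z^TZ'$. By Lemma A.2 and induction on the number of prime factors, $\mathcal A$ is an algebra modulo $\approx$, generated by the $\Pi_\sigma$ and the prime $m_\alpha$. Let $T_Z$ denote left multiplication by $Z$. We bound it as in the Fock space model of free probability [VDN92].

For a combination $h=\sum c_\alpha m_\alpha$ of primes, define
$$\ell_h(m_\beta)=\sum_\alpha c_\alpha m_{\alpha\cdot\beta},\qquad\ell_h(\Pi_\sigma)=h\Pi_\sigma,$$
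omitting undefined concatenations. By unique factorization, $\ell_h$ maps distinct basis elements to orthogonal vectors. In $\mathcal A$ we have $\|m_{\alpha\cdot\beta}\|^2=\|m_\alpha\|^2\|m_\beta\|^2/\mu_\tau$, where $\tau$ is the type of the common vertex. Hence $\|\ell_h\|\le\|h\|/\sqrt{\mu_{\min}}$.

By Lemma A.2, $T_h$ is the sum of $\ell_h$, which raises the number of prime factors by one, and an operator that lowers it by one. Since $T_h^*=T_{h^T}$, the second operator is $\ell_{h^T}^*$. Thus
$$T_h=\ell_h+\ell_{h^T}^*,\qquad\|T_h\|\le2\|h\|/\sqrt{\mu_{\min}}.\tag{9}$$
It follows that $T_Z$ is bounded for every $Z\in\mathcal A$.

For symmetric $Z\in\mathcal A$ we have $n^{-1}\mathbb E\operatorname{tr}Z^k\to\langle I,T_Z^kI\rangle$. So the expected spectral distribution of $Z$ converges in moments to a law $\rho_Z$ supported in $[-\|T_Z\|,\|T_Z\|]$. For a Lipschitz $\phi$ and a polynomial $P$, it follows that
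$$\|\phi(Z)-P(Z)\|_2^2\to\int(\phi-P)^2\,d\rho_Z.$$
Polynomials are dense in $L^2(\rho_Z)$, so $\sqrt n\,\phi(Z)$ is a field.

*Proof of (c).* A polynomial field has the form $X=\bar X+\sqrt nZ$ with $Z\in\mathcal A$. Let $\Pi$ be the projection onto the $p$-dimensional space of vectors that are constant on each type. By Lemma A.1, replacing $Z$ with $(I-\Pi)Z(I-\Pi)$ does not change the field. The two summands then act on orthogonal subspaces, so
$$X_\pm=\bar X_\pm+(X-\bar X)_\pm.$$
The first term is block-constant with convergent coefficients, and the second is a field. By continuity the same holds for all fields. A sum of two positive fields is zero only if both are, so (c) follows. ∎

*Proof of the second claim of (d).* Let $p=1$, and let $h\in\mathcal A$ be a symmetric combination of primes with norm 1. Then $\ell=\ell_h$ is an isometry, $\ell^*I=0$, and $T_h=\ell+\ell^*$.

The orthonormal polynomials of the semicircle law satisfy $U_0=1$, $U_1=x$ and $U_{k+1}=xU_k-U_{k-1}$. Hence $U_k(h)\approx\ell^kI$, and $\rho_h$ is the semicircle law. For $k\ge2$, the field $\sqrt n\,\ell^kI$ is a series field. Expanding $\phi$ in the $U_k$ proves the claim for the prime field $\sqrt nh$. It extends to all prime fields of norm 1, because $Z\mapsto\phi(Z)$ is Lipschitz in the Frobenius norm. ∎

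### A.4 Splitting a field of small norm

*Proof of (e).* Let $\|X\|\le\epsilon$, and choose a polynomial field within $\epsilon/4$ of $X$. Each of its four parts has norm at most $2\epsilon$. Let $C$ be a sufficiently large constant depending only on $\mu$.

- The diagonal part has operator norm at most $C\epsilon\sqrt n$.
- The block-constant part has entries of absolute value at most $C\epsilon$.
- By (9), truncating the eigenvalues of the prime part at $\pm C\epsilon\sqrt n$ does not change it as a field.
- Given the types, the series part is Gaussian with variance at most $4\epsilon^2/\mu_{\min}^2$. Truncating its entries at $\pm C\epsilon$ changes it by a field of norm at most $\epsilon/4$.

So $X$ is the sum of a sequence with values in $\mathcal N(2C\epsilon)$ and a field of norm at most $\epsilon/2$. Repeat the argument on the remainder. After $k$ steps, $X$ is within $2^{-k}\epsilon$ of a sequence with values in $\mathcal N(4C\epsilon)$. Since $k$ is arbitrary, the nearest points to $X_n$ in $\mathcal N(4C\epsilon)$ represent $X$. This proves (e) with $C_0=4C$. ∎
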